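# Decrease Schedules and Optimal Decay Rates for Constrained Periodic Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent LMI design for periodic Markov jump linear systems enforces constraints with probability one and lets the designer schedule the expected decrease of the Lyapunov function within each period. We ask whether the schedule matters, and how fast a decay can be reached. Suppose that state and mode are observed, and that the state and input constraints are compact, convex and satisfiable from a neighborhood of the origin. In any state dimension, the best mean square rate over all causal controllers is then $\sup_{q\ge2}\rho_q$, where $\rho_q$ is the best unconstrained rate of the $q$-th moment. Finding the best schedule for a given period is NP-hard, already with two states and one input. On a two-mode plant, constant schedules, arbitrary schedules, arbitrary constrained controllers and unconstrained controllers give four different powers of the fault probability. For robustly stabilizable plants with ellipsoidal constraints, a hierarchy of semidefinite programs converges to the optimal rate.

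## I. Introduction

Markov jump linear systems (MJLS) describe plants subject to random faults [1]. Constraints that must hold whatever faults occur have been treated by linear matrix inequalities (LMIs) [2] and by predictive control [3], [4]. Shrivastava and Oguri [5] gave LMI designs for linear time-varying periodic MJLS (LTVPM), and later extended their approach to multiplicative noise and spacecraft stationkeeping [6]. These works give sufficient conditions for constrained mean square stability. They do not determine the best attainable decay rate.

Building on periodic Lyapunov functions [7], the design in [5] uses a function that never increases and whose conditional mean contracts by a factor $\nu_k$ at step $k$. The schedule $\{\nu_k\}$ is left to the user, and the example in [5] puts the whole decrease at one of ten steps. Without constraints, only $\prod_k\nu_k$ matters. With constraints, does the placement of the decrease matter, and what limits the product?

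The limit turns out to involve moments of all orders. Ranade and Sahai [8] computed optimal moment rates for unconstrained scalar plants. Without inputs, large moments are related to the joint spectral radius [9], and thus to Mather sets and zero temperature limits [10], [11]. For a scalar wealth process, mathematical finance links almost sure bounds to hypothesis testing and large deviations [12], [13]. A vector state poses a further difficulty: a bound $\mathbb E\|x_k\|^q\le C_q\lambda^k$ gives no control of $C_q$ as $q\to\infty$. We overcome this with a stationary adjoint process.

We make three contributions.

1. For compact convex constraints that can be met near the origin, Theorems 1 and 2 give the optimal settling time exponent and the optimal mean square rate. Neither depends on the constraint sets.
2. Theorem 3 shows that optimizing the schedule is NP-hard. Theorem 5 exhibits a plant on which scheduling improves the certified rate by an unbounded factor, and still misses the optimum by an unbounded factor.
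3. For robustly stabilizable plants with ellipsoidal constraints, Theorem 4 closes this gap with a convergent hierarchy of semidefinite programs (SDPs).

The proofs borrow several known devices. Splitting the state between two controllers comes from interpolation-based control [14]. Risking a fixed fraction of the remaining margin comes from portfolio insurance [15]. The duality between exponential cost and entropy is modeled on [16], and occupation measures are standard in average cost control.

### A. Notation

$\|\cdot\|$ is the Euclidean or spectral norm. For a law $Q$ on mode paths, $D(Q)=\mathbb E_Q\log(Q/\mathbb P)$ is its relative entropy with respect to the true law $\mathbb P$. Only paths of positive $\mathbb P$-probability are considered. The constant $C$ may change between lines. We set $\min\emptyset=\infty$ and $0\cdot\infty=0$. A rate is a factor per step, so smaller is faster.

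## II. Background

### A. Constrained LTVPM

Consider

$$x_{k+1}=A_k(\omega_k)x_k+B_k(\omega_k)u_k,\qquad x_k\in\mathbb R^n,\tag{1}$$

with $T$-periodic matrices and a finite Markov chain $\omega_k$ with transition probabilities $p_{ij}$. The *node* $s_k=(k\bmod T,\omega_k)$ is a homogeneous Markov chain. We write $A_s,B_s,p_{st}$ for the data, and $s\to t$ if $p_{st}>0$. Any node may be initial, and time is counted from the start.

A *policy* from $(s_0,x_0)$ specifies each $u_k$ as a function of $(s_0,\dots,s_k)$. This covers nonlinear causal controllers with memory. By linearity, policies from the same node can be added and scaled. A policy is *admissible* if

$$(x_k,u_k)\in\mathcal Z_{s_k}\quad\text{for all }k,\text{ with probability one},\tag{2}$$

where each $\mathcal Z_s$ is compact and convex with $0$ in its interior. This includes the constraints of [5] with positive definite weights:

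$$\mathcal Z_s=\{(x,u):x^\top W_sx\le1,\ \|u\|\le\bar u_s\},\qquad W_s\succ0,\ \bar u_s>0.\tag{3}$$

Let $\mathcal C_s$ be the set of states from which an admissible policy exists at node $s$. It is convex, and it is compact by a diagonal argument. The following is assumed throughout.

**Assumption 1.** Each $\mathcal C_s$ contains $0$ in its interior.

The gauge $|x|_s=\min\{r\ge0:x\in r\mathcal C_s\}$ is then sublinear and comparable to $\|x\|$. We abbreviate $|x_k|=|x_k|_{s_k}$. Scaling an admissible policy gives, from every $(s,x)$, a *holding policy* with

$$(x_k,u_k)\in|x|_s\mathcal Z_{s_k},\qquad |x_k|\le|x|_s .$$

**Definition 1.** The optimal constrained rate $\lambda^\star$ is the infimum of all $\lambda>0$ such that, from every $(s,x)$ with $|x|_s<1$, some admissible policy gives $\mathbb E\|x_k\|^2=O(\lambda^k)$.

### B. The Scheduled Lyapunov Criterion

Put $\phi_k(i)=A_k(i)+B_k(i)K_k(i)$. A schedule $\nu\in(0,1]^T$ is *feasible* if there are $T$-periodic $K_k(i)$ and $P_k(i)\succ0$ such that, for all $k,i$,

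$$\sum_jp_{ij}\,\phi_k(i)^\top P_{k+1}(j)\phi_k(i)\preceq\nu_kP_k(i),\tag{4a}$$

$$\phi_k(i)^\top P_{k+1}(j)\phi_k(i)\preceq P_k(i)\quad\text{for all }j.\tag{4b}$$

In the variables $P^{-1}$ and $KP^{-1}$, these are the first two LMIs of [5, Theorem 7]. Its state and input LMIs can then be met by scaling $P$. The *certified rate* is $(\prod_k\nu_k)^{1/T}$.

Condition (4b) implies Assumption 1. Without (4b), replacing $P_k$ by $c_kP_k$ would turn a schedule into any other with the same product.

### C. Duality and Unconstrained Moment Rates

**Lemma 1** (Proposition 1.4.2 in [17]). *For a function $f$ on a finite probability space, $\log\mathbb E e^f=\max_Q\{\mathbb E_Qf-D(Q)\}$.*

**Lemma 2** (Minimax theorem [18]). *Let $X$ be compact and convex, and let $U$ be convex. If $f$ is continuous, concave on $X$ and convex on $U$, then $\inf_U\max_Xf=\max_X\inf_Uf$.*

For $q\ge1$ define

$$J_k(q)=\max_s\sup_{\|x\|\le1}\inf\mathbb E\|x_k\|^q,\qquad\rho_q=\lim_{k\to\infty}J_k(q)^{1/k},\tag{5}$$

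where the infimum is over all policies from $(s,x)$, admissible or not. The limit exists because $J_k(q)$ is submultiplicative in $k$.

**Lemma 3.** *(a) If, from every node and every $x$ near $0$, some policy gives $\mathbb E\|x_k\|^q=O(\lambda^k)$, then $\rho_q\le\lambda$.*

*(b) If $\rho_q<\lambda$, there are $H$, $M\ge1$ and $\eta>0$ such that, from every $(s,x)$, some $H$-step policy has $\|x_k\|,\|u_k\|\le M\|x\|$ and*

$$\mathbb E\|x_H\|^r\le\lambda^H\|x\|^r\quad\text{for all }|r-q|\le\eta .$$

*Proof.* Superposing policies from multiples of the coordinate vectors $e_l$ gives a policy linear in $x$, with $x_k=\Phi_kx$ and

$$\mathbb E\|\Phi_k\|^q\le n^q\max_l\mathbb E\|\Phi_ke_l\|^q .$$

This proves (a). For (b), choose $H$ with $n^qJ_H(q)<\lambda^H$. We can then arrange $\mathbb E\|\Phi_H\|^q<\lambda^H$ at every node, and this persists for exponents near $q$. There are finitely many $H$-step paths, so $M$ exists. ∎

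## III. Optimal Decay Rate for LTVPM

### A. Large Moments and Settling Time

We first measure how unlikely the switching must be in order to defeat every controller. Let $|\theta|^*_s=\max_{x\in\mathcal C_s}\theta^\top x$, and consider the compact set $\Sigma=\{(s,\theta):|\theta|^*_s=1\}$.

A *move* $m$ from $z=(s,\theta)\in\Sigma$ consists of a probability vector $(\pi_t)$ and points $z_t=(t,\theta_t)\in\Sigma$, indexed by the successors of $s$, such that

$$\sum_t\pi_t\,\theta_t^\top[A_s\ \ B_s]=[\theta^\top\ \ 0].\tag{6}$$

Its cost is $c(m)=\sum_t\pi_t\log(\pi_t/p_{st})\ge0$. The moves form a compact set, possibly empty, on which $c$ is continuous.

For closed $F\subseteq\Sigma$, let $d_H^F=\infty$ off $F$. On $F$, let $d_0^F=0$ and

$$d^F_{H+1}(z)=\min_{m\text{ from }z}\Big\{c(m)+\sum_t\pi_td^F_H(z_t)\Big\}.\tag{7}$$

By induction and compactness, these functions are lower semicontinuous and finite minima are attained.

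If $d_H^F(s,\theta)<\infty$, following optimal moves produces a law $Q$ on $H$-step paths and an adapted process $(s_k,\theta_k)\in F$. The chain rule and (6) give

$$D(Q)=d^F_H(s,\theta),\qquad\mathbb E_Q[\theta_H^\top x_H]=\theta^\top x_0\ \text{ under every policy}.\tag{8}$$

Set $d_H=\min_\Sigma d_H^\Sigma$. By (7), $d_{H+K}\ge d_H+d_K$, so

$$\gamma:=\lim_Hd_H/H=\sup_Hd_H/H\in[0,\infty].$$

**Lemma 4.** $\liminf_{q\to\infty}\rho_q\ge e^{-\gamma}$.

*Proof.* We may assume $\gamma<\infty$.

*Step 1: a stationary law on moves.* Take a process attaining $d_H$. Let $\chi_H$ be the law of the move that it uses at a uniformly random time in $\{0,\dots,H-1\}$. Then $\int c\,d\chi_H\le\gamma$. For continuous $f$ on $\Sigma$, telescoping gives

$$\Big|\int\Big(\sum_t\pi_tf(z_t)-f(z)\Big)d\chi_H\Big|\le\frac{2\max|f|}{H}.$$

Let $\chi$ be a weak limit point, and let $\zeta$ be the law of $z$ under $\chi$. Then

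$$\int c\,d\chi\le\gamma,\qquad\int\sum_t\pi_tf(z_t)\,d\chi=\int f\,d\zeta.\tag{9}$$

The second identity equates two measures, so it holds for all nonnegative Borel $f$.

*Step 2: cheap starting points become dense.* Let $F=\operatorname{supp}\zeta$. By (7), (9) and induction, $\int d_H^F\,d\zeta\le\gamma H$. Also $d_H^F\ge d_H$ everywhere. Fix $\eta>0$ and put

$$G_H=\{z\in F:d_H^F(z)\le(\gamma+\eta)H\}.$$

Markov's inequality for $d_H^F-d_H$ gives $\zeta(F\setminus G_H)\le(\gamma-d_H/H)/\eta\to0$. Every ball centered in $F$ has positive measure, and $F$ is compact. Hence $G_H$ converges to $F$ in Hausdorff distance, node by node.

Define the seminorms $[x]_s=\max\{|\theta^\top x|:(s,\theta)\in F\}$, with value $0$ at nodes missed by $F$. They do not all vanish. If $v$ lies in the span of $\{\theta:(s,\theta)\in F\}$, expanding it in a fixed basis drawn from that set gives $|v^\top x|\le C\|v\|[x]_s$.

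Apply this to the difference between a maximizer and a nearby point of $G_H$. We obtain $\epsilon_H\to0$ such that, whenever $[x]_s>0$, some $(s,\theta)\in G_H$ satisfies $|\theta^\top x|\ge(1-\epsilon_H)[x]_s$.

*Step 3: change of measure.* Take $Q$ as in (8) for this point, and let $\Lambda=Q/\mathbb P$. Under any policy, Hölder's inequality gives

$$(1-\epsilon_H)^q[x]_s^q\le\big(\mathbb E_Q[x_H]_{s_H}\big)^q\le\big(\mathbb E_Q\Lambda^{1/(q-1)}\big)^{q-1}\,\mathbb E[x_H]_{s_H}^q .$$

Fix $\sigma>0$, and let $H=\lfloor\sigma(q-1)\rfloor$ and $\kappa=\max_{s\to t}\log(1/p_{st})$. Then $y=(\log^+\Lambda)/(q-1)$ lies in $[0,\kappa\sigma]$, so $e^y\le1+e^{\kappa\sigma}y$. Moreover $\mathbb E_Q\log^+\Lambda\le D(Q)+1$. Therefore

$$\big(\mathbb E_Q\Lambda^{1/(q-1)}\big)^{q-1}\le\exp\!\big(e^{\kappa\sigma}((\gamma+\eta)H+1)\big).$$

Iterating over blocks of length $H$, and using $[x]_s\le C\|x\|$, yields

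$$\log\rho_q\ge\frac qH\log(1-\epsilon_H)-e^{\kappa\sigma}\Big(\gamma+\eta+\frac1H\Big).$$

As $q\to\infty$ we have $q/H\to1/\sigma$, so the first term vanishes. Finally let $\sigma,\eta\to0$. ∎

The next two lemmas construct a controller that matches this bound.

**Lemma 5.** *Let $d<d_H$. There are $\mu>0$ and $M\ge1$ such that, from every $(s,x)$ with $|x|_s\le1$, some $H$-step policy has $(x_k,u_k)\in M\mathcal Z_{s_k}$ for $k<H$, $|x_H|\le M$, and*

$$\mathbb E\,e^{\mu(|x_H|-1)}<e^{-d}.\tag{10}$$

*Proof.* First fix $(s,x)$. Consider pairs $(Q,y)$, where $y$ assigns to each $H$-step path $h$ a vector with $|y(h)|^*_{s_H}\le Q(h)$. They form a compact convex set. Put $L=\sum_hy(h)^\top x_H(h)$. Its maximum over $y$ is $\mathbb E_Q|x_H|$, so Lemmas 1 and 2 give

$$\inf_u\log\mathbb E\,e^{\mu(|x_H|-1)}=\max_{(Q,y)}\inf_u\{\mu(L-1)-D(Q)\}.$$

Since $L$ is affine in the inputs, only pairs for which it does not depend on them contribute. These pairs form a closed set, and on it $L\le1$ by the holding policy.

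Suppose that (10) fails for every $\mu$ and every policy. The maximizers then satisfy $\mu(1-L)+D(Q)\le d$. A limit point as $\mu\to\infty$ has $L\equiv1$ and $D(Q)\le d$. On paths of positive $Q$-probability, define

$$\theta_H=y/Q,\qquad\theta_k=A_{s_k}^\top\mathbb E_Q[\theta_{k+1}\mid s_0,\dots,s_k].$$

Then $L=\theta_0^\top x+\sum_k\mathbb E_Q[\theta_{k+1}^\top B_{s_k}u_k]$. Hence $\theta_0^\top x=1$ and $B_{s_k}^\top\mathbb E_Q[\theta_{k+1}\mid s_0,\dots,s_k]=0$.

Every $v\in\mathcal C_{s_k}$ has an input $u$ that sends it into all successor sets, and

$$\theta_k^\top v=\mathbb E_Q[\theta_{k+1}^\top(A_{s_k}v+B_{s_k}u)\mid s_0,\dots,s_k].$$

Backward induction therefore gives $|\theta_k|^*_{s_k}\le1$. Along the holding trajectory from $x$, the variable $\theta_k^\top x_k$ is at most $1$ and has $Q$-mean $1$. Thus $|\theta_k|^*_{s_k}=1$ almost surely under $Q$. The process consequently consists of moves, with arbitrary $z_t$ where $\pi_t=0$. This gives $d_H\le D(Q)\le d$, a contradiction.

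So (10) holds for some $\mu$ and some inputs, and the same inputs work for nearby $x$. Cover the sets $\mathcal C_s$ by finitely many such neighborhoods. A policy that works for $\mu$ yields one for any $\mu'>\mu$: mix it with the holding policy, with weights $\mu/\mu'$ and $1-\mu/\mu'$. This gives a common $\mu$ and uniformly bounded inputs. ∎

Let $\tau_\delta=\min\{k:|x_k|\le\delta\}$ denote the settling time.

**Lemma 6.** *Let $\lambda>e^{-\gamma}$ and $0<\delta<1$. There are $C,\beta$ such that, from every $(s,x)$ with $|x|_s<1$, some admissible policy gives*

$$\mathbb P(\tau_\delta>k)\le C(1-|x|_s)^{-\beta}\lambda^k .$$

*Proof.* Choose $H$ and $d<d_H$ with $e^{-d}<\lambda^H$, and take $\mu,M$ from Lemma 5. Let $0<\epsilon<\min(\delta,1/M)$.

Suppose that a block of $H$ steps starts at $x$ with $r=|x|_s\in(\delta,1)$. Put $b=\epsilon(1-r)<r$. Apply $b$ times the policy of Lemma 5 from $x/r$, plus $r-b$ times the holding policy from $x/r$. This is admissible because $r-b+bM<1$.

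Let $\xi\in[0,M]$ be the terminal gauge of the unscaled policy of Lemma 5. The gauge at the end of the block satisfies $r^+\le r+b(\xi-1)$, that is,

$$1-r^+\ge(1-r)\big(1-\epsilon(\xi-1)\big).$$

Put $\beta=\mu/\epsilon$. As $\epsilon\to0$, $(1-\epsilon(\xi-1))^{-\beta}\to e^{\mu(\xi-1)}$ uniformly on $[0,M]$. For small $\epsilon$, (10) thus gives

$$\mathbb E(1-r^+)^{-\beta}\le\lambda^H(1-r)^{-\beta}.$$

Repeat until a block ends with gauge at most $\delta$, and then hold. Since $(1-r)^{-\beta}\ge1$, we get $\mathbb P(\tau_\delta>jH)\le\lambda^{jH}(1-|x|_s)^{-\beta}$. ∎

Let $\bar\rho_q$ be the infimum of all $\lambda>0$ for which there is $C$ such that, from every $(s,x)$, some policy satisfies

$$\|x_k\|+\|u_k\|\le C\|x\|\ \text{ w.p. }1,\qquad\mathbb E\|x_k\|^q\le C\lambda^k\|x\|^q.\tag{11}$$

Clearly $\rho_q\le\bar\rho_q$. We shall also use that, if $\mathbb P(\tau>k)\le C\lambda^k$ for all $k$ and $\lambda'>\lambda$, then

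$$\mathbb E\sum_{k\le\tau}\lambda'^{-k}\le1+\frac{C}{\lambda'-\lambda}.\tag{12}$$

In particular, (12) bounds $\mathbb E[\lambda'^{-\tau};\tau<\infty]$.

**Theorem 1.** *Let Assumption 1 hold, and fix $0<\delta<\bar r<1$. Let $\lambda_{\rm set}$ be the infimum of all $\lambda>0$ for which admissible policies give $\mathbb P(\tau_\delta>k)\le C\lambda^k$, uniformly over $s$ and $|x|_s\le\bar r$. Then*

$$\lambda_{\rm set}=\lim_{q\to\infty}\rho_q=\lim_{q\to\infty}\bar\rho_q=e^{-\gamma}.$$

*Proof.* Lemmas 4 and 6 give $\lambda_{\rm set}\le e^{-\gamma}\le\liminf\rho_q$. It remains to show that $\limsup\bar\rho_q\le\lambda_{\rm set}$.

Let $\lambda'>\lambda>\lambda_{\rm set}$ and $\vartheta=\delta/\bar r$. By scaling, assume $|x_0|=\bar r$. Stage $j$ starts with gauge at most $\vartheta^j\bar r$. It runs a settling policy of rate $\lambda$, scaled by $\vartheta^j$, until the gauge is at most $\vartheta^{j+1}\bar r$. If the state reaches $0$, it is kept there.

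During stage $j$ we have $(x_k,u_k)\in\vartheta^j\mathcal Z_{s_k}$. With $L$ the bound in (12), conditioning at the start of each stage gives

$$\mathbb E\sum_k\lambda'^{-k}\|x_k\|^q\le C^q\sum_jL^{j+1}\vartheta^{jq}.$$

This is finite for all large $q$, and then $\bar\rho_q\le\lambda'$. ∎

### B. The Mean Square Rate

**Theorem 2.** *For the constraints (2), under Assumption 1,*

$$\boxed{\ \lambda^\star=\sup_{q\ge2}\rho_q\ }\tag{13}$$

*No smaller rate is attainable from all nodes, even on an arbitrarily small neighborhood of the origin. For each $\lambda>\lambda^\star$ there is a static periodic feedback $u_k=g_{s_k}(x_k)$, admissible from every state with $|x_0|<1$, such that for some $C,\beta$,*

$$\mathbb E\|x_k\|^2\le C(1-|x_0|)^{-\beta}\lambda^k\|x_0\|^2 .$$

*Proof.* Write $\rho=\sup_{q\ge2}\rho_q$.

*Step 1: lower bound.* Admissible trajectories are uniformly bounded. Hence $\mathbb E\|x_k\|^2=O(\lambda^k)$ implies $\mathbb E\|x_k\|^q=O(\lambda^k)$ for every $q\ge2$. If this is attainable near the origin from every node, Lemma 3(a) gives $\lambda\ge\rho$.

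*Step 2: $\bar\rho_2\le\rho$.* Fix $\lambda>\rho$. By Theorem 1, the set $I=\{q\ge2:\bar\rho_q\le\lambda\}$ is nonempty. Let $q_0=\inf I$. Jensen's inequality gives $\bar\rho_{q_0}\le\bar\rho_q^{\,q_0/q}$ for $q\ge q_0$, so $q_0\in I$.

Suppose $q_0>2$. Apply Lemma 3(b) at $q_0$, taking $\eta\le q_0-2$, and put $q_\pm=q_0\pm\eta$. Fix $\lambda'>\lambda''>\lambda$ and $\delta\in(0,1)$. Starting from $\|x_0\|=1$, alternate two phases.

* The first phase starts with $1\le\|x\|\le M$. It runs a policy satisfying (11) for $(q_0,\lambda'')$ until $\|x_k\|\le\delta$. By Markov's inequality and (12), its duration $\tau$ satisfies $\mathbb E\sum_{k\le\tau}\lambda'^{-k}\le C_1\delta^{-q_0}$, with $C_1$ independent of $\delta$.

* The second phase repeats the policy of Lemma 3(b) until a block ends with $\|x\|>1$. At that time $\|x\|\le M$. Since $\lambda'^{-jH}\|x_{jH}\|^{q_+}$ is a nonnegative supermartingale, its duration $\tau'$ satisfies $\mathbb E[\lambda'^{-\tau'};\tau'<\infty]\le\delta^{q_+}$. The estimate of order $q_-$ bounds $\mathbb E\sum_{k<\tau'}\lambda'^{-k}\|x_k\|^{q_-}$ by a constant.

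States and inputs are uniformly bounded in both phases. A completed cycle multiplies the expected weight $\lambda'^{-k}$ by at most $C_1\delta^{q_+-q_0}=C_1\delta^\eta$. Choose $\delta$ so that this is at most $1/2$. Summing over cycles then bounds $\mathbb E\sum_k\lambda'^{-k}\|x_k\|^{q_-}$ uniformly, so $\bar\rho_{q_-}\le\lambda'$.

Since $\eta$ does not depend on $\lambda'$, it follows that $q_-\in I$. This is a contradiction, so $q_0=2$.

*Step 3: all interior states.* Let $\lambda>\lambda_1>\rho$. Then $\lambda_1$ exceeds both $\bar\rho_2$ and $e^{-\gamma}$. Choose $\delta$ so small that the policy (11) for $(2,\lambda_1)$ is admissible when $|x|_s\le\delta$. Use Lemma 6 until $\tau_\delta$, and that policy afterwards. By (12),

$$V_s(x):=\inf_{\rm admissible}\mathbb E\sum_k\lambda^{-k}\|x_k\|^2\le C(1-|x|_s)^{-\beta}\|x\|^2\qquad(|x|_s<1).$$

*Step 4: static feedback.* For $x\in\mathcal C_s$ this infimum is attained, possibly with value $\infty$. Indeed, admissible policies form a compact set under pointwise convergence, and the cost is lower semicontinuous. Let $g_s(x)$ be the first input of a minimizer. It respects (2), keeps the state in the sets $\mathcal C_t$, and satisfies

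$$\sum_tp_{st}V_t\big(A_sx+B_sg_s(x)\big)\le\lambda V_s(x).$$

Iterating, and using $V_s(x)\ge\|x\|^2$, completes the proof. ∎

Enlarging the constraint sets therefore never improves the optimal rate, as long as they stay bounded. Also, every feasible schedule obeys $\prod_k\nu_k\ge(\sup_{q\ge2}\rho_q)^T$.

## IV. LMI-based Design for a Prescribed Rate

### A. Choosing the Schedule

We analyze (4) on plants with i.i.d. modes of probabilities $p_i>0$ and a delayed input:

$$x_{k+1}=\begin{bmatrix}\ell_{k,\omega_k}(x_k)\\u_k\end{bmatrix},\qquad\ell_{k,i}(x)=\alpha_k\big(x^{(1)}+b_{k,i}x^{(2)}\big),\quad\alpha_k>0.\tag{14}$$

Indices of periodic quantities are read modulo $T$.

**Lemma 7.** *If $\nu$ is feasible for (14), there are $a_k>0$ and $v_k\in\mathbb R$ such that $R_{k,i}=a_k+b_{k,i}v_k$ satisfies*

$$\prod_ka_k=\prod_k\alpha_k,\qquad|R_{k,i}|\le1,\qquad\sum_ip_iR_{k,i}^2\le\nu_{k-1}.\tag{15}$$

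*Conversely, if (15) holds with all $R_{k,i}\neq0$, then $\nu$ is feasible.*

*Proof.* Let $m_k>0$ be the maximum of $\ell_{k,i}(x)$ over all $i$ and all $x$ with $x^\top P_k(i)x\le1$. A maximizer at time $k-1$ has a closed-loop successor $x^+=(m_{k-1},u)$. Put $a_k=\alpha_km_{k-1}/m_k$ and $v_k=\alpha_ku/m_k$. Then

$$R_{k,j}^2=\ell_{k,j}(x^+)^2/m_k^2\le x^{+\top}P_k(j)x^+,$$

and (4) gives (15).

Conversely, define a positive periodic sequence by $m_k=\alpha_km_{k-1}/a_k$, and set

$$K_k(i)x=\frac{v_{k+1}}{a_{k+1}}\ell_{k,i}(x),\qquad x^\top P_k(i)x=\frac{\ell_{k,i}(x)^2}{m_k^2}+\big(a_kx^{(2)}-v_kx^{(1)}\big)^2 .$$

The form is positive definite because $R_{k,i}\ne0$. Its second term vanishes at every successor $x^+$ of a state $x$ at time $k-1$. If the mode at time $k-1$ is $i$, then

$$x^{+\top}P_k(j)x^+=R_{k,j}^2\,\ell_{k-1,i}(x)^2/m_{k-1}^2\le R_{k,j}^2\,x^\top P_{k-1}(i)x .$$

This gives (4). ∎

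**Theorem 3.** *Given a rational LTVPM and a rational $\bar\nu<1$, it is NP-hard to decide whether some feasible schedule has $\prod_k\nu_k\le\bar\nu$. This holds with two states, one input and i.i.d. modes, the period and the number of modes being part of the input.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [19]. Take $T$ distinct triples, and label the elements of the ground set by the first primes. Let $n_k$ be the product of the labels in triple $k$, and let $\Pi$ be the product of all labels. An exact cover exists if and only if some subfamily of the $n_k$ has product $\Pi$. For $0\le k<T$ put

$$r_k=\frac1{n_k},\qquad\sigma_k=\frac{r_k(2+r_k)}{2(1+2r_k)},\qquad\varepsilon_k=\frac{r_k^3(4-r_k)}{4(1+2r_k)}.$$

Then $0<\sigma_k<r_k$, and $\sum_k\varepsilon_k<\sum_{j\ge2}j^{-3}<1$.

Use (14) with modes $0,\dots,T$, where mode $k<T$ has probability $\varepsilon_k$. Set $b_{k,k}=1-\sigma_k$, and $b_{k,i}=-\sigma_k$ for $i\ne k$. Let $\alpha_0=1/\Pi$, let all other $\alpha_k$ equal $1$, and let $\bar\nu=\Pi^{-3}$. These data have polynomial size.

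Fix $k$ and drop it from the notation. The numbers in (15) are $R'=R_{k,k}$ and a common value $R$ for the other modes. Varying $v$ gives all pairs with $a=\sigma R'+(1-\sigma)R$. In particular $a\le1$. Substitution gives

$$G:=\varepsilon R'^2+(1-\varepsilon)R^2=(1+2r)a^2-r(2+r)aR'+r^2R'^2,$$

and hence

$$R'G-a^3=(R'-a)(a-rR')^2 .$$

If $a\le R'\le1$, then $G\ge R'G\ge a^3$, and $G=a^3$ exactly when $R'=1$ and $a\in\{r,1\}$. In both of these cases $0<R\le1$. On $R'\le a$, the function $G$ is strictly decreasing in $R'$, so $R'<a$ gives $G>a^2\ge a^3$.

By Lemma 7, every feasible schedule has $\prod\nu_k\ge\prod a_k^3=\bar\nu$. Equality forces $a_k\in\{1/n_k,1\}$ with $\prod a_k=1/\Pi$, which yields an exact cover. Conversely, an exact cover provides such $a_k$, and Lemma 7 makes $\nu_{k-1}=a_k^3$ feasible. ∎

### B. A Convergent Control Synthesis SDP

We now impose one decrease across a long period, without dividing it among the steps. The gains may depend on the modes seen during that period, in the spirit of path-dependent and periodic memory controllers [20], [21].

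**Assumption 2** (robust stabilizability). There are $C$ and $\varrho<1$ such that, from every $(s,x)$, some policy gives $\|x_k\|+\|u_k\|\le C\varrho^k\|x\|$ with probability one.

This implies Assumption 1. Let $H$ be a multiple of $T$, and let $(\bar s,\bar x)$ be an initial condition at phase zero. The decision variables are $S_s\succ0$ for nodes of phase zero, and $Y(h)$ for paths $h=(s_0,\dots,s_k)$, $k<H$, that start at such nodes. Define, linearly in these variables,

$$X(s_0)=S_{s_0},\qquad X(h,t)=A_{s_k}X(h)+B_{s_k}Y(h).$$

For every $s_0$ we require

$$\sum_{h\text{ with }H\text{ steps}}\mathbb P(h\mid s_0)\,X(h)^\top S_{s_H}^{-1}X(h)\preceq\nu S_{s_0},\tag{16a}$$

$$X(h)^\top S_{s_H}^{-1}X(h)\preceq S_{s_0}\quad(h\text{ with }H\text{ steps}),\tag{16b}$$

$$X(h)^\top W_{s_k}X(h)\preceq S_{s_0},\quad Y(h)^\top Y(h)\preceq\bar u_{s_k}^2S_{s_0}\quad(h\text{ with }k<H\text{ steps}),\tag{16c}$$

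$$\bar x^\top S_{\bar s}^{-1}\bar x\le1.\tag{16d}$$

For fixed $\nu>0$, Schur complements turn (16) into LMIs. Their size is in general exponential in $H$. Let $\nu(H)$ be the infimum of the feasible values of $\nu$.

**Theorem 4.** *Let the constraints be (3), let Assumption 2 hold, and let $\bar x$ be any interior point of $\mathcal C_{\bar s}$. For every solution of (16), the controller $u=Y(h)S_{s_0}^{-1}x_0$, restarted every $H$ steps, is admissible from $\bar x$ and gives $\mathbb E\|x_k\|^2=O(\nu^{k/H})$. Moreover,*

$$\nu(H)^{1/H}\ge\lambda^\star,\qquad\lim_{H\to\infty}\nu(H)^{1/H}=\lambda^\star .$$

*Proof.* Within a block, $x_k=X(h)S_{s_0}^{-1}x_0$. By (16b), the ellipsoids $x^\top S_s^{-1}x\le1$ are invariant from block to block. By (16c), the constraints hold within blocks, and (16a) gives the decay. From small states at other phases, we can hold until phase zero. Theorem 2 therefore gives $\nu^{1/H}\ge\lambda^\star$.

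For the limit, let $\lambda>\lambda_1>\lambda^\star$. At each node $s$ of phase zero, put

$$\Phi_0=[\,\mathbf 1_{s=\bar s}\,\bar x\ \ \ \eta I\,],\qquad S_s=\Phi_0\Phi_0^\top\succeq\eta^2I .$$

Then (16d) holds. For small $\eta>0$, we can choose numbers $r_l$ that exceed the gauges of the columns of $\Phi_0$ and have $\sum_lr_l<1$.

We steer each column separately. For $H-L$ steps, use Theorem 2 with rate $\lambda_1$ and constraint sets $r_l\mathcal Z$. For the last $L$ steps, proceed as follows. Assumption 2 gives $L_0,M$ and policies that halve the gauge in $L_0$ steps while staying in $M|x|\mathcal Z$. Apply such a policy to $\epsilon x$, and hold $(1-\epsilon)x$. This stays in $(1+\epsilon M)|x|\mathcal Z$ and multiplies the gauge by at most $1-\epsilon/2$. Fix $\epsilon\in(0,1)$ with $(1+\epsilon M)\sum_lr_l\le1$, and repeat $L/L_0$ times.

Collect the resulting states and inputs as the columns of $\Phi(h)$ and $U(h)$. Set $Y(h)=U(h)\Phi_0^\top$, so that $X(h)=\Phi(h)\Phi_0^\top$. Summing the column bounds gives $\|W_{s_k}^{1/2}\Phi(h)\|\le1$ and $\|U(h)\|\le\bar u_{s_k}$. This proves (16c). At time $H$,

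$$X(h)^\top S_{s_H}^{-1}X(h)\preceq\eta^{-2}\|\Phi(h)\|^2S_{s_0}.$$

A sufficiently large $L$, independent of $H$, makes $\|\Phi(h)\|\le\eta$ on every $H$-step path. This gives (16b). Finally $\mathbb E\|\Phi(h)\|^2\le C\lambda_1^{H-L}$, so (16a) holds with $\nu=\lambda^H$ for all large $H$. ∎

## V. Worked Example

Take (14) with $\alpha_k=\alpha\in(1/2,1]$, two modes with $b_{k,1}=-1$ and $b_{k,2}=1$, and $p_2=\varepsilon<1/2$. This is a delayed actuator whose sign reverses with probability $\varepsilon$. The zero input verifies Assumption 1, and also Assumption 2 when $\alpha<1$.

The plant is time-invariant, so (4) may be used with any period. Let $\lambda_{\rm con}$ and $\lambda_{\rm sch}$ be the infima of the certified rate over all periods, for constant and for arbitrary schedules respectively.

The quantity $w_k=\ell_{k,\omega_k}(x_k)$ is known at time $k$. It obeys $w_{k+1}=\alpha(w_k\mp u_k)$, and $x_{k+1}=(w_k,u_k)$. Minimizing each step by Hölder's inequality, as in the scalar theory of [8], gives

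$$\rho_q=2\alpha^q\left(\frac{\varepsilon^{-1/(q-1)}+(1-\varepsilon)^{-1/(q-1)}}2\right)^{-(q-1)}.\tag{17}$$

**Theorem 5.** *Fix $\alpha\in(1/2,1)$, and let $\psi\in(1/2,1)$ solve $-\psi\log\psi-(1-\psi)\log(1-\psi)=\log2\alpha$. As $\varepsilon\to0$,*

$$\lambda_{\rm con}=\Theta(1),\qquad\lambda_{\rm sch}=\varepsilon^{\log_2(1/\alpha)+o(1)},\qquad\lambda^\star=\Theta(\varepsilon^\psi),\qquad\rho_2=\Theta(\varepsilon).$$

*The exponents satisfy $0<\log_2(1/\alpha)<\psi<1$.*

*Proof.* In (15) we have $a_k=(R_{k,1}+R_{k,2})/2\le1$ and $R_{k,1}\ge2a_k-1$. Hence

$$\nu_{k-1}\ge\varepsilon a_k^2,\qquad\nu_{k-1}\ge\tfrac12\max(2a_k-1,0)^2 .$$

Some $a_k$ is at least $\alpha$, so $\lambda_{\rm con}\ge(2\alpha-1)^2/2$. Taking all $R_{k,i}=\alpha$ shows $\lambda_{\rm con}\le\alpha^2$.

For $b\in(1/2,1)$, at most $T\log\alpha/\log b$ indices have $a_k\le b$. Use the first bound at these indices and the second elsewhere. This gives

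$$\lambda_{\rm sch}\ge\tfrac12\alpha^2(2b-1)^2\,\varepsilon^{\log\alpha/\log b}.$$

Letting $\varepsilon\to0$ and then $b\downarrow1/2$ proves the lower bound on $\lambda_{\rm sch}$.

For the upper bound, take $(R_{k,1},R_{k,2})=(\varepsilon,1)$ at $m=\lfloor T\log\alpha/\log\frac{1+\varepsilon}2\rfloor$ steps, where $m<T$ for small $\varepsilon$. At the other steps take $R_{k,1}=R_{k,2}\in(0,1]$, chosen so that $\prod a_k=\alpha^T$. Lemma 7 certifies the rate $(2\varepsilon)^{m/T}$. Now let $T\to\infty$.

By (17), $\rho_2=4\alpha^2\varepsilon(1-\varepsilon)$. The last factor in (17) is a power mean of $(\varepsilon,1-\varepsilon)$. It lies between one half and one times the same mean of $(\varepsilon,1)$. With $t=\log(1/\varepsilon)/(q-1)$, we obtain

$$\alpha\,\varepsilon^{f(t)}\le\rho_q\le2\alpha\,\varepsilon^{f(t)},\qquad f(t)=\frac1t\log\frac{1+e^t}{2\alpha}.$$

Lemma 1 gives $\log(1+e^t)\ge\psi t+\log2\alpha$, with equality at $t=\log\frac\psi{1-\psi}$. For small $\varepsilon$ this value corresponds to some $q\ge2$. Theorem 2 then gives $\alpha\varepsilon^\psi\le\lambda^\star\le2\alpha\varepsilon^\psi$.

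Finally, concavity of entropy gives $\log_2(2\alpha)\ge2(1-\psi)$, so $\log_2(1/\alpha)\le2\psi-1<\psi$. ∎

For $\alpha=1/\sqrt2$ the comparison is as follows.

| Design | Exponent of $\varepsilon$ in the best rate |
|---|---|
| LMIs (4), constant schedule | $0$ |
| LMIs (4), best period and schedule | $1/2$ |
| Any admissible controller, or (16) as $H\to\infty$ | $\psi\approx0.89$ |
| No constraints | $1$ |

**Remark 1.** For $\alpha=1$, the power means in (17) increase to the geometric mean. Hence $\lambda^\star=2\sqrt{\varepsilon(1-\varepsilon)}=\sqrt{\rho_2}$, and the constraints exactly halve the decay exponent.

This case also shows that Assumption 2 cannot be dropped from Theorem 4. Given a solution of (16), start where $w_0$ is largest over all the ellipsoids. Under fair switching $w_k$ is a martingale, and (16b) gives $w_H\le w_0$. So $w_H=w_0$ on every path. Every path thus ends on the boundary of its ellipsoid, and (16a) forces $\nu\ge1$.

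## VI. Conclusion

Under compact convex constraints that can be met near the origin, the optimal mean square rate of an LTVPM is the slowest of its optimal unconstrained moment rates of order at least two. The schedule of [5] can improve the certified rate even for a time-invariant plant. However, it is NP-hard to optimize and need not reach this limit. For robustly stabilizable plants with ellipsoidal constraints, the SDPs (16) reach the limit asymptotically from any interior point of the safe set. Unbounded constraint sets, such as input bounds alone, are not covered, and we do not bound the horizon that (16) needs for a given accuracy.
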